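# Local Extremes, Heights and Exact Rates: A Penalized Fit for an Unknown Number of Peaks

Claude

*Autonomous unpublished manuscript*

We study nonparametric regression with an unknown number of local extremes and independent sub-Gaussian errors whose scale is known within a factor of two. At a quadratic extreme the taut string theorem of Davies and Kovac gives the rate $n^{-1/3}$, and their multiresolution argument indicates $(\log n/n)^{2/5}$. On their test bed we show that a penalized least squares fit attains $n^{-2/5}$, finds the number of extremes consistently and retains their bound between the extremes. This follows from a finite sample theorem which needs no smoothness. It covers every peak which is unimodal above some level and stands out by a sufficiently large multiple of the multiresolution threshold. The error in height is bounded by an explicit function of the peak and the confidence level. For interior peaks we prove a matching lower bound over rearrangements and truncations of the given peak, for Gaussian errors whose scale is larger by an absolute factor.

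Section 1 describes the problem and Section 2 the procedure. Individual peaks are treated in Section 3, standard test beds in Section 4 and low power peaks in Section 5. Section 6 concludes. Section 7 contains the proofs and the Appendix an algorithm of complexity $O(n^2\log n)$.

## 1. Introduction

### 1.1. The error at a local extreme

Davies and Kovac (2001) consider a regression function $f$ with $k$ local extremes. Its first derivative vanishes only at the extremes, and its second derivative is bounded and does not vanish there. Their Theorems 5 and 6 describe the taut string in a tube of radius $C/\sqrt n$, as first $n$ and then $C$ tend to infinity. Its derivative has $k$ local extremes, attained on intervals of length of order $n^{-1/6}$. The error bound is of order $n^{-1/3}$ on these intervals. Elsewhere, except near the ends of the design, it is of order $(|f'(t)|\log n/n)^{1/3}$.

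The result is weakest at the extremes, where the rate to aim for is $n^{-2/5}$. In their Section 3.6, Davies and Kovac argue that local squeezing can in principle give $(\log n/n)^{2/5}$. They do not prove this for their algorithm.

We keep the form of their modified string, which is a mean on each extremal interval and a monotone least squares fit in between. We change the rule which selects the extremal intervals. On the same test bed, the error of the resulting fit is bounded in probability, simultaneously at all design points, by a multiple of

$$
n^{-2/5}+\left(\frac{|f'(t)|\log r_n(t)}{n}\right)^{1/3}. \tag{1.1}
$$

Near an interior extreme $t_j$ we have $r_n(t)=2+n^{1/5}|t-t_j|$, so the logarithm disappears there. The extremal intervals have length of order $n^{-1/5}$.

The behavior at the extremes is a special case of Theorem 2, which allows cusps, plateaus, jumps and any number of peaks. It requires only that the peak in question be pronounced in the sense of Section 3.1.

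### 1.2. Test beds

Throughout, $n\ge2$ and

$$
Y_i=f_i+\varepsilon_i,\qquad \mathbf E\exp(\lambda\varepsilon_i)\le\exp(\sigma^2\lambda^2/2)\quad(\lambda\in\mathbb R),\qquad 1\le i\le n, \tag{1.2}
$$

with independent errors. The vector $f$ is arbitrary until Section 4.

The procedure uses a scale $\hat\sigma$, and all probability statements assume $\sigma\le\hat\sigma\le2\sigma$. If $\hat\sigma$ depends on the data, the probability that this fails is to be added to the exceptional probabilities. Since (1.2) remains true when $\sigma$ is increased, any sufficiently large constant is an admissible $\hat\sigma$. For Gaussian errors and a fixed continuous regression function one may take $3/2$ times the estimate (1.7) of Davies and Kovac (2001).

Intervals are sets of consecutive indices, and $|I|$ is the number of points in $I$. The hull of a set is the smallest interval containing it. A *block* of a vector $g$ is a maximal interval $I$ of constancy, and $g(I)$ is the value taken there. A block is *extremal* if all adjacent values are smaller or all are larger. In particular, the first and last blocks are extremal. The number of remaining extremal blocks is denoted by $k(g)$.

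### 1.3. Previous work

The closest result for an unknown number of extremes is that of Davies, Kovac and Meise (2009). They minimize this number subject to the multiresolution criterion. A quadratic maximum is then located within $O((\log n/n)^{1/5})$, and its height is underestimated by $O((\log n/n)^{2/5})$. Their bound for overestimation is of order $\sqrt{\log n}$. Multiscale tests also locate modes with a logarithmic loss [Dümbgen and Walther (2008); Schmidt-Hieber, Munk and Dümbgen (2013)].

For the taut string itself, Dümbgen and Kovac (2009) treat local radii and general losses. Chatterjee (2024) gives pointwise bounds which yield nearly optimal local rates when the radius is matched to the local smoothness. Ghoshal, Goswami and Chatterjee (2027) obtain limit distributions for piecewise constant signals.

More is known for a single peak. Kernel methods under a specified degree of smoothness are classical [Müller (1989)]. Shoung and Zhang (2001) show that unimodal least squares locates the mode optimally up to a logarithm. Arias-Castro, Qiao and Zheng (2022) locate the global mode of a density without logarithmic loss when it behaves like an unknown power. Cai, Chen and Zhu (2023) estimate both position and height optimally at each individual function, under the assumption of convexity. Their benchmark comes from cutting off a part of the extreme with a fixed sum of squares, and we use this idea. Without convexity the benchmark must also account for the unknown position of a narrow summit on a broad peak. This is the purpose of (3.1) below.

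Piecewise monotone least squares was studied by Mammen (1991), and a constant penalty per mode is used by Runge et al. (2020). Penalization as a remedy for spiking goes back at least to Woodroofe and Sun (1993). The dependence of our penalty on length follows the scale calibration of Dümbgen and Spokoiny (2001) and the change-point penalty of Verzelen et al. (2023). Lemma 1 is a localized form of bounds familiar in unimodal regression [Bellec (2018); Chatterjee and Lafferty (2019)]. The lower bounds use the standard second moment method [Ingster and Suslina (2003)].

## 2. The procedure

### 2.1. General description

The symbols $\tau_0$, $B$, $A$ and $\kappa$ denote absolute constants which are fixed in Section 7. Let $\hat f$ be any minimizer over $g\in\mathbb R^n$ of

$$
\sum_{i=1}^n(Y_i-g_i)^2+\tau_0\hat\sigma^2\sum_{I\text{ extremal block of }g}\log\frac{n^2}{|I|}. \tag{2.1}
$$

Monotone steps are free. A new extreme costs a multiple of $\log n$, which excludes spurious extremes. Halving the width of an existing extreme costs only a constant. This difference is what removes the logarithm from the rate.

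### 2.2. Trimming

For statements with high confidence we shrink the extremes slightly. Let $1\le x\le3\log n$. For a local maximum $I$ of a nonconstant $\hat f$, let $H$ be the hull of $I$ and its neighboring extremal blocks. Determine $c$ by

$$
\sum_{i\in H}(\hat f_i-c)_+^2=B\hat\sigma^2x \tag{2.2}
$$

and subtract $(\hat f-c)_+1_H$. Treat the local minima symmetrically and call the result $\hat f^{[x]}$. A constant fit is left unchanged. Whereas the taut string removes a fixed area from each extreme, (2.2) removes a fixed sum of squares.

**Theorem 1.** *A minimizer of (2.1) exists, and the following hold for all data.*

(a) *On each of its blocks, $\hat f$ is the mean of the observations. Between neighboring extremal blocks it is the monotone least squares fit.*

(b) *For every interval $P$,*
$$\Big|\sum_{i\in P}(Y_i-\hat f_i)\Big|\le\hat\sigma\sqrt{8\tau_0|P|\log n}.$$

(c) *The changes made in trimming have disjoint supports, and $k(\hat f^{[x]})=k(\hat f)$.*

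*Moreover, under (1.2) there is an event $\mathcal G$, depending only on the errors, such that $\mathbf P(\mathcal G)\ge1-n^{-2}$ and*

(d) *$k(\hat f)\le k(f)$ on $\mathcal G$, for every $f\in\mathbb R^n$.*

By (b), the residuals satisfy a multiresolution criterion on all intervals. Theorem 7 of Davies and Kovac (2001) shows that the modified string with radius $C/\sqrt n$ eventually violates this criterion near the extremes, whatever its constant.

## 3. Individual peaks

### 3.1. Width and depth

We say that $f$ has an interior *pronounced peak* in an interval $\Omega$, called its window, if the following hold for some level $b$.

- **(P1)** For each $s\ge b$, the set $\{i\in\Omega:f_i\ge s\}$ is an interval or is empty.
- **(P2)** There is an interval $P\subset\Omega$ on which $f\ge b+\kappa\sigma\sqrt{\log n/|P|}$.
- **(P3)** On each side of $P$ there is an interval $P'\subset\Omega$ on which $f\le b-\kappa\sigma\sqrt{\log n/|P'|}$.

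We also allow boundary peaks. For these, $\Omega$ contains $1$ or $n$, the maximum over $\Omega$ is attained at that endpoint, and (P3) is required only on the other side. A pronounced trough is a pronounced peak of $-f$. Nothing is assumed outside $\Omega$, and $f$ may oscillate below $b$.

Let $a_1\ge a_2\ge\cdots$ be the values of $f$ on $\Omega$, so that $a_1$ is the height of the peak. Put
$$\Gamma(s)=\sum_{i\in\Omega}(f_i-s)_+^2.$$
Define the width $w$ as the smallest minimizer of

$$
m\longmapsto\Gamma(a_m)-A\sigma^2\log m,\qquad1\le m\le|\Omega|, \tag{3.1}
$$

and define the depth $u(x)$, for $x>0$, by

$$
\Gamma(a_1-u(x))=\Gamma(a_w)+\sigma^2x. \tag{3.2}
$$

The set $W=\{i\in\Omega:f_i\ge a_w\}$ has exactly $w$ points, since $a_{w+1}=a_w$ would contradict minimality.

### 3.2. Upper bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. Assume (1.2), and let $f$ have a pronounced peak in $\Omega$. On $\mathcal G$ one can choose a local maximum $I\subset\Omega$ of $\hat f$ such that, for each $1\le x\le3\log n$, the following hold outside a further event of probability at most $2e^{-x}$.*

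(a) $\;0\le a_1-\hat f^{[x]}(I)\le Cu(x)$.

(b) $\;-Cu(x)\le\hat f(I)-a_1\le Ce^{x/4}u(1)$.

(c) $\;|\operatorname{hull}(I\cup W)|\le Ce^{x/4}w$ *and* $|I|\ge C^{-1}e^{-x/4}\sigma^2/u(1)^2$.

*The corresponding statements hold for troughs.*

The procedure uses none of $\Omega$, $b$, $w$ and $u$. By (a), the trimmed height is also a lower confidence bound for $a_1$. The amount of trimming can be chosen from the data so as to cover all extremes together.

**Corollary.** *Suppose that $f$ is nonconstant, $k(f)=k$, and each of its $k+2$ extremal blocks is the top of a pronounced peak or the bottom of a pronounced trough. Suppose that windows of the same type are disjoint. For $2n^{-2}\le\alpha\le1$ put*
$$x=\log\{2(k(\hat f)+2)/\alpha\}.$$
*With probability at least $1-\alpha-n^{-2}$, we have $k(\hat f)=k$ and the conclusions of Theorem 2 hold at all $k+2$ extremes.*

Thus the logarithm in a simultaneous statement is that of the number of extremes.

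### 3.3. Lower bounds

Consider an interior pronounced peak and fix $1\le x\le3\log n$. For $z\in W$, let $f^z$ be obtained by rearranging the values on $W$ so that they decrease with distance from $z$. Let $f^0$ be obtained by replacing $f$ on $\Omega$ by $\min\{f,a_1-u(x)\}$. These *modifications* do not change the number of local extremes.

**Theorem 3.** *Let $w$ and $u$ be defined with the scale $\sigma$, and let the errors be independent $N(0,5A\sigma^2)$.*

(a) *Suppose that $f$ has $N$ interior pronounced peaks, with disjoint windows and depths $u_1,\ldots,u_N$. For any estimators of the $N$ heights, there is a choice of one modification in each window under which*
$$
\mathbf P\big(\text{for some }j\text{ the }j\text{th height is missed by at least }u_j(x)/2\big)\ge1-\exp(-Ne^{-x}/24).
$$

(b) *For an interior pronounced peak and any estimated nonempty interval $\hat I$, there is a $z\in W$ such that, under $f^z$,*
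$$\mathbf P\big(|\operatorname{hull}(\hat I\cup\{z\})|>w/50\big)\ge1/2.$$

Theorem 2 gives errors at most $Cu_j(x)$ except with probability $2Ne^{-x}+n^{-2}$. The two theorems therefore match in the shape of each peak, the confidence level and the number of peaks. They are stated at noise levels which differ by the absolute factor $\sqrt{5A}$.

The lower bound does not rely on alternatives with a larger benchmark. We shall see that it remains true when $u(x)$ is added to every modification on $\{i\in\Omega:f_i\ge a_1-u(x)\}$. After this shift, every modification has a pronounced peak of depth at most $u(x)$.

## 4. Behavior on standard test beds

Now let $f_i=f(i/n)$ for a fixed function satisfying the following condition.

**(T)** The function $f$ is continuous on $[0,1]$. There are points $0=t_0<t_1<\cdots<t_{k+1}=1$ and exponents $\beta_j>0$ such that $f$ is differentiable between these points, with derivative of alternating sign on successive intervals. The ratio $|f'(t)|/|t-t_j|^{\beta_j-1}$ is bounded away from zero and infinity, where $t_j$ is the point nearest to $t$.

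For this nearest point put

$$
h_j=n^{-1/(2\beta_j+1)},\qquad r_n(t)=2+\frac{|t-t_j|}{h_j},\qquad
\rho_n(t)=h_j^{\beta_j}\big\{r_n(t)^{\beta_j-1}\log r_n(t)\big\}^{1/3}.
$$

The assumptions of Theorem 6 of Davies and Kovac (2001) imply (T), with $\beta_j=2$ at the interior extremes and $\beta_0=\beta_{k+1}=1$. In that case $\rho_n$ has the order (1.1).

**Theorem 4.** *Assume (1.2) and (T). For large $n$, all extremes are pronounced in fixed small windows. Their widths and depths satisfy*
$$w_j\asymp nh_j,\qquad u_j(x)\asymp(x/n)^{\beta_j/(2\beta_j+1)},$$
*uniformly in $1\le x\le3\log n$. Furthermore, the following hold.*

(a) *$\mathbf P(k(\hat f)=k)\ge1-n^{-2}$ for large $n$.*

(b) *If $I_0,\ldots,I_{k+1}$ are the extremal blocks of $\hat f$, then*
$$\frac{|I_j|}{nh_j},\qquad\frac{nh_j}{|I_j|},\qquad\max_{i\in I_j}\frac{|i/n-t_j|}{h_j}$$
*are all bounded in probability.*

(c) $\displaystyle\max_{1\le i\le n}\frac{|\hat f_i-f(i/n)|}{\rho_n(i/n)}=O_{\mathbf P}(1)$.

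(d) *There is a constant $C_f$, depending on $f$ and $\sigma$, such that*
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\mathbf P\big(|\hat f_i-f(i/n)|\le C_f\rho_n(i/n)\text{ whenever }r_n(i/n)\ge R\big)=1.
$$

The block $I_j$ need not itself contain $nt_j$. By (b), its dilation by a sufficiently large constant does so with limiting probability as close to one as desired. At a quadratic extreme this gives an interval of length $O_{\mathbf P}(n^{-1/5})$ on the original scale, on which the error is $O_{\mathbf P}(n^{-2/5})$.

The profile $\rho_n$, including its logarithm, is the right one under conditions of the form (T).

**Theorem 5.** *Let $f$ satisfy (T), and let the errors be independent $N(0,\sigma^2)$. Let $\mathcal N$ consist of the continuous functions $g$ with $1/2\le g'/f'\le2$ off the points $t_j$. There is a $c>0$ such that the following holds for large $n$, every $j$ and $1\le z\le c/h_j$. For every estimator $\tilde f$,*
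$$
\sup_{g\in\mathcal N}\mathbf P_g\left(\max_{zh_j\le|i/n-t_j|\le2zh_j}\frac{|\tilde f_i-g(i/n)|}{\rho_n(i/n)}\ge c\right)\ge\frac14.
$$

This class restricts only the first derivative. The theorem does not exclude faster rates between the extremes for methods which exploit further derivatives.

## 5. Low power peaks

Theorem 2 also covers peaks which vary with $n$. Consider a rectangular peak of $m$ points which exceeds the $m$ values on each side by at least $2\kappa\sigma\sqrt{\log n/m}$. It is pronounced, with $w=m$ and $u(x)\le\sigma\sqrt{x/m}$. This includes $m=1$. Although the condition for detection contains $\log n$, the height is estimated to the same order as if the support were known.

Next, put a summit of $m$ points and height $\Delta$ on a plateau of $N$ points in all, whose surroundings are sufficiently low. There are two cases in (3.1).

- If $m\Delta^2\ge A\sigma^2\log(N/m)$, then $w=m$ and $u(x)\le\sigma\sqrt{x/m}$.
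- Otherwise $w=N$ and $u(x)>\Delta$.

A logarithm is therefore present for irregular peaks, and by Theorem 3 it is unavoidable. It counts the possible positions of the summit on its own plateau.

## 6. Conclusion

On the test bed of Davies and Kovac, one fit gives the number of extremes, their positions at rate $n^{-1/5}$ and their heights at rate $n^{-2/5}$. For general pronounced interior peaks, its trimmed version is optimal in the sense of Theorems 2 and 3.

The results concern (2.1) and do not establish the corresponding properties for the original local squeezing algorithm. The computation is slower than that of the taut string. The constants provided by the proofs are large and are not proposed as default values.

## 7. Proofs

By rescaling we take $\sigma=1$. Except in Sections 7.5 and 7.7, write
$$g=\hat f,\qquad\tau=\tau_0\hat\sigma^2\in[\tau_0,4\tau_0],\qquad p(m)=\tau\log(n^2/m),\qquad\theta_n=\tfrac14\tau\log n.$$
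Norms are Euclidean, and a bar denotes an average.

The constants are chosen in the following order. First $C_0=224$. Then $B\ge40C_0$ is determined in Section 7.4, and we put $\tau_0=13B$. Finally $A$ and $\kappa$ are determined there. In particular $\tau\ge60C_0$. The arguments are pathwise on events defined by the errors, so $\hat\sigma$ may depend on the data.

### 7.1. The errors

A *bump* is a nonzero vector $v\ge0$ whose nonempty sets $\{v>s\}$, $s\ge0$, are intervals. Its *top* $T(v)$ is the interval on which it is largest.

Let $\mathcal E(t,w,x)$ be the event that

$$
\langle v,\varepsilon\rangle^2\le C_0\|v\|^2\left(x+\log\frac{|H|}{|T(v)|}+\log\frac{|H|}{w}\right) \tag{7.1}
$$

for every interval $H\ni t$ with $|H|\ge w$ and every bump $v$ supported in $H$.

**Lemma 1.** *For $1\le t,w\le n$ and $x\ge1$, we have $\mathbf P(\mathcal E(t,w,x))\ge1-e^{-x}$.*

*Proof.* Extend all vectors by zero to $\mathbb Z$. Let $w_0$ and $D$ be the least powers of two not smaller than $w$ and $|H|$, respectively. Let $\mu$ be the greatest power of two not exceeding $|T(v)|$. Write $D=2^qw_0=2^s\mu$. Then $q,s\ge0$ and
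$$2^q\le2|H|/w,\qquad 2^s\le4|H|/|T(v)|.$$

The top contains a multiple $c$ of $\mu$. Given $q$ and $s$, there are at most $2^{s+1}$ choices for $c$, since $|c-t|<D$. Divide $(c-D,c+D]$ at $c$ and at $c\pm2^l\mu$, $0\le l<s$. This gives $2s+2$ intervals $S$, on each of which $v$ is monotone.

Let $\sqrt{|S|}Z_S$ be the greatest absolute partial sum of the errors in $S$, starting at the end nearest to $c$. The $Z_S$ are independent. Doob's inequality gives $\mathbf P(Z_S>z)\le2e^{-z^2/2}$, and hence $\mathbf E\exp(Z_S^2/4)\le3$.

For the two central intervals, $|S|\max_Sv^2\le\|v\|^2$. For every other interval, this quantity is at most twice the sum of $v^2$ over its inner neighbor. Summation by parts and the Cauchy–Schwarz inequality therefore give
$$\langle v,\varepsilon\rangle^2\le4\|v\|^2\sum_SZ_S^2.$$

The probability that $\sum_SZ_S^2>4(x+q+4s+4)$ for some $q,s,c$ is at most
$$\sum_{q,s\ge0}2^{s+1}9^{s+1}e^{-x-q-4s-4}\le e^{-x}.$$
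The bounds on $q$ and $s$ now give (7.1). $\square$

Put $\mathcal G=\mathcal E(1,n,2\log n)$. On this event every bump satisfies

$$
\langle v,\varepsilon\rangle^2\le3C_0\|v\|^2\log n\le\tfrac14\theta_n\|v\|^2. \tag{7.2}
$$

### 7.2. Proof of Theorem 1

A *frame* for a vector is a family of disjoint intervals of constancy which covers $1$ and $n$, such that the vector is monotone on the hull of any two consecutive members. Its cost is the sum of $p(|I|)$ over its members.

The extremal blocks form a frame. Conversely, every extremal block contains a member of any frame. Indeed, a block which meets no member lies, together with both adjacent points, in a monotone stretch. Since $p$ is positive and decreasing, the penalty in (2.1) is the least cost of a frame.

For a fixed frame and fixed directions of monotonicity, the admissible vectors form a closed convex cone. There are finitely many such cones, so a minimizer exists.

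*Proof of (a).* A small change in the value of a block preserves the penalty. Its value must therefore be the mean of its observations. Consequently

$$
\langle v,Y-g\rangle=0\quad\text{if $v$ is constant on the blocks of $g$}. \tag{7.3}
$$

Let $S$ be the stretch strictly between a local maximum and the next local minimum. A sufficiently small step on $S$ towards any nonincreasing vector preserves the frame. By convexity, $g$ is the nonincreasing least squares fit on $S$. Increasing stretches are treated alike.

For later use, let $[l,q]$ be a block in $S$, and let $i',i''\in S$ satisfy $i'\le q$ and $i''\ge l$. We may slightly raise $g$ on $[l,i'']$ or lower it on $[i',q]$ without losing monotonicity. Hence

$$
\bar Y_{[l,i'']}\le g([l,q])\le\bar Y_{[i',q]}. \tag{7.4}
$$

*Proof of (b).* Add the mean residual to $g$ on $P$. Cut the members of the frame at the two boundaries of $P$. Add as singletons any uncovered points among the at most four points adjacent to these boundaries. This gives a frame for the new vector, with additional cost at most $4p(1)=8\tau\log n$. The sum of squares falls by $\{\sum_P(Y_i-g_i)\}^2/|P|$, which proves (b).

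Together with (7.2), this shows that on $\mathcal G$ every interval satisfies

$$
|\bar g_P-\bar f_P|<8\sqrt{\tau_0\log n/|P|}. \tag{7.5}
$$

For (c) and (d) we may suppose that $g$ is nonconstant. List its extremal blocks as $I_0,I_1,\ldots$, and let $H_j$ be the hull of $I_j$ and its neighboring extremal blocks. Define $v_j=(g-c_j)_+1_{H_j}$ at a maximum and $v_j=(c_j-g)_+1_{H_j}$ at a minimum, choosing $c_j$ so that $\|v_j\|^2=\theta_n$. Let $K_j$ be the support of $v_j$.

**Lemma 2.** *The level $c_j$ of each maximum exceeds the levels of the neighboring minima. The $K_j$ are disjoint intervals, and each is the component containing $I_j$ of $\{g>c_j\}$ or $\{g<c_j\}$, as appropriate. On $\mathcal G$, at a maximum,*

$$
\langle v_j,f-c_j\rangle\ge\theta_n/2. \tag{7.6}
$$

*At a minimum the same holds with $c_j-f$.*

*Proof.* Replace $\theta_n$ by a parameter $\theta$ increasing from zero. The levels move continuously, starting at $g(I_j)$. Suppose that at some first $\theta$ two neighboring levels $c_j$ and $c_{j+1}$ have a common value $c$.

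Cut the maximum down to $c$ and fill the minimum up to $c$. The other extremal blocks keep their values, because no levels have yet crossed. By (7.3), the sum of squares increases by $2\theta$. Replacing $I_j$ and $I_{j+1}$ by their hull gives a frame for the new vector and saves at least $\tau\log n$. Therefore $\theta\ge\frac12\tau\log n>\theta_n$.

This proves the assertion about the levels, and the assertions about the supports follow from it. Finally, (7.3) and (7.2) give, at a maximum,
$$\langle v_j,f-c_j\rangle=\|v_j\|^2-\langle v_j,\varepsilon\rangle\ge\theta_n/2.$$
The case of a minimum is symmetric. $\square$

*Proof of (c).* Since $B\hat\sigma^2x<\theta_n$, trimming takes place within the $K_j$. The trimmed extreme values alternate strictly.

*Proof of (d).* By (7.6), each $K_j$ contains a point at which $f>c_j$ for a maximum, or $f<c_j$ for a minimum. The values of $f$ at these ordered points rise and fall alternately. Thus $k(f)\ge k(g)$. $\square$

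### 7.3. Replacing a peak

The main step is to compare $g$ with a vector whose peak has been moved towards that of $f$.

**Lemma 3.** *Assume $\mathcal G$. Let $I=I_j$ be a local maximum of a nonconstant $g$. For $c_j<s\le g(I)$ put*
$$J=\{i\in K_j:g_i\ge s\},\qquad v=(g-s)1_J.$$
*Let $V$ be an interval which meets $J$ and on which $f\ge s$. Assume $\mathcal E(t,w,x)$ for some $t\in V$ and $w\le|V|$. For an integer $0\le r\le|V|/8$, remove $2r$ points from each end of $V$, and let $J'$ be the hull of the remainder and $J$.*

*Either let $\phi=0$ and $T=J'$, or let $\phi$ be a bump supported in $J'\cap V$, with $\phi\le f-s$ on $V$, whose top $T$ has at least $r+1$ points and contains $I\cap\{1,n\}$. Then*

$$
\tfrac12\|\phi\|^2+\tau\log\frac{|T|}{|I|}\le\|v\|^2+6C_0\Lambda+2\tau\log\frac{2|V|}{r+1}, \tag{7.7}
$$

*where $\Lambda=x+\log\{|V|/(r+1)\}+\log(|V|/w)$.*

*Proof.* We modify $g$ and its frame in stages. Suppose that the current vector is $\tilde g$ and that we add a bump $\delta$ with $\delta\le f-\tilde g$ on its support. The sum of squares increases by at most

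$$
-\|\delta\|^2+2|\langle\delta,\varepsilon\rangle|\le\min\left\{\frac{\langle\delta,\varepsilon\rangle^2}{\|\delta\|^2},\;-\frac12\|\delta\|^2+\frac{2\langle\delta,\varepsilon\rangle^2}{\|\delta\|^2}\right\}. \tag{7.8}
$$

Put $l=\max J$ and $q=\max V$. If $q-2r\le l$, no change is needed to the right of $J$. Otherwise there is a next minimum $I'=I_{j+1}$, and $(l,q]\subset V$. By Lemma 2, $K_{j+1}$ contains a point at which $f<c_{j+1}<s$. This point lies to the right of $V$. Hence $q+1\le\max K_{j+1}$, and $g<s$ on $(l,q+1]$.

*Step 1: widening the neighboring minimum.* If $\min I'\le q-r$ and $\max I'\le q$, add
$$\delta=(g_{q+1}-g)_+1_{(l,q]}.$$
This is a bump with top $I'$. Replace $I'$ in the frame by $I''=[\min I',q+1]$. By (7.1) and (7.8), the total increase in sum of squares and frame cost is at most
$$
C_0\left(x+\log\frac{|V|}{|I'|}+\log\frac{|V|}{w}\right)-\tau\log\frac{|I''|}{|I'|}\le C_0\Lambda.
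$$
Here we used $\tau\ge C_0$ and $|I''|\ge\max\{|I'|,r+1\}$. In all other cases make no change and put $I''=I'$.

The current vector $\tilde g$ is now nonincreasing from $I$ to the end of $I''$. The interval $I''$ either lies to the right of $q-r$ or contains $[q-r,q+1]$.

*Step 2: raising the flank.* Add
$$\delta=\min\{s-\tilde g,\;s-\tilde g_{q-2r}\}1_{(l,q-r]}.$$
This is a bump whose top contains $[q-2r,q-r]$. The sum of squares therefore increases by at most $C_0\Lambda$. The new vector equals $s$ on $(l,q-2r]$ and remains nonincreasing up to the end of $I''$.

Replace $I''$ by $I''\cap(q-r,n]$. If this changes $I''$, it removes at most $|V|$ points and leaves at least $r+1$. The frame cost increases by at most $\tau\log\{2|V|/(r+1)\}$.

Carry out the corresponding two steps to the left of $J$.

*Step 3: exchanging the tops.* Subtract $v$. By (7.3), this adds $\|v\|^2$ to the sum of squares. The vector now equals $s$ on $J'$ and decreases from $J'$ towards each neighboring member of the frame.

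Add $\phi$ and replace $I$ by $T$. The condition on the endpoints ensures that we again have a frame. By (7.8), this last change costs at most
$$-\tfrac12\|\phi\|^2+2C_0\Lambda+\tau\log(|I|/|T|).$$
The sum of all increases is nonnegative because $g$ minimizes (2.1). This is (7.7). $\square$

### 7.4. Proof of Theorem 2

*Properties of the benchmark.* Comparison with $m=1$ in (3.1), and condition (P2), give

$$
\Gamma(a_w)\le A\log n,\qquad\Gamma(b)\ge\kappa^2\log n. \tag{7.9}
$$

We shall have $\kappa^2>A$, so $a_w>b$ and $W$ is an interval. For $m\le w$, minimality gives

$$
m(a_m-a_w)^2\le\Gamma(a_w)-\Gamma(a_m)\le A\log(w/m). \tag{7.10}
$$

Summing, and using $\int_0^1\sqrt{\log(1/z)/z}\,dz=\sqrt{2\pi}$, we obtain

$$
\sum_{m\le w}(a_m-a_w)\le\sqrt{2\pi Aw}. \tag{7.11}
$$

Put $\phi_s=(\min\{f,a_w\}-s)_+1_\Omega$. For $s\le a_w$,
$$\Gamma(s)-\Gamma(a_w)=\|\phi_s\|^2+2(a_w-s)\sum_{m\le w}(a_m-a_w),$$
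and $\|\phi_s\|\ge\sqrt w(a_w-s)$. Therefore

$$
\Gamma(s)-\Gamma(a_w)\le2\|\phi_s\|^2+2\pi A. \tag{7.12}
$$

This is also true for $s>a_w$. Finally, $\Gamma(a_1-\lambda d)\ge\lambda^2\Gamma(a_1-d)$ for $\lambda\ge1$ and $d\ge0$. Hence

$$
u(\lambda x)\le\sqrt\lambda\,u(x),\qquad\lambda\ge1. \tag{7.13}
$$

*Choice of the block.* Assume $\mathcal G$ and $\kappa\ge8\sqrt{\tau_0}$. By (7.5), $g>b$ at some point of $P$, and $g<b$ at some point of each interval in (P3). Thus
$$s_0=\max_{i\in\Omega}\min\{f_i,g_i\}>b.$$
Let $i_0$ attain this maximum. By (P1), no interval of (P3) lies between $i_0$ and $P$. Consequently, every interval which contains $i_0$ and on which $g\ge b$ lies in $\Omega$.

Choose a local maximum $I=I_j$ in the component of $\{g\ge s_0\}$ containing $i_0$. We have $c_j<s_0$. Otherwise $K_j$ would lie in this component, and (7.6) would give a point of $\Omega$ with $\min\{f_i,g_i\}>s_0$.

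For any $s$ with $c_j<s\le s_0$ and $s\ge b$, take $J$ and $v$ as in Lemma 3 and put $V=\{i\in\Omega:f_i\ge s\}$. Both $J$ and $V$ are subintervals of $\Omega$ containing $i_0$. By (7.3),

$$
\|v\|^2=\langle v,f-s\rangle+\langle v,\varepsilon\rangle. \tag{7.14}
$$

If $s=s_0$, the first term on the right is nonpositive, by the definition of $s_0$. Fix a point $t\in\Omega$ with $f_t=a_1$. It belongs to $V$ and to $W$.

*Overestimation.* Define $s_1$ by $\Gamma(s_1)=1$, and put $w_1=|\{i\in\Omega:f_i\ge s_1\}|$. Then $s_1>b$ and

$$
w_1^{-1/2}\le a_1-s_1\le u(1). \tag{7.15}
$$

Also $c_j<s_1$. Otherwise $K_j\subset\Omega$, and (7.6) would give $\theta_n/2\le\sqrt{\theta_n\Gamma(c_j)}\le\sqrt{\theta_n}$, although $\theta_n>4$.

Assume $\mathcal E(t,w_1,x)$. Take $s=\min\{s_0,s_1\}$ and write
$$H=J\cup V,\qquad L=\log(|H|/w_1),\qquad G=\log(|H|/|I|).$$
Both logarithms are nonnegative. For either value of $s$ we have $\langle v,f-s\rangle\le\|v\|$. Hence (7.14) and (7.1) give
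$$\|v\|^2\le4C_0(x+G+L).$$

Apply Lemma 3 with reference width $w_1$, $\phi=0$ and $r=\lfloor|V|/8\rfloor$. Then $|T|\ge\max\{|J|,|V|/2\}\ge|H|/3$, and so
$$\tau(G-\log3)\le4C_0(x+G+L)+6C_0(x+\log8+L)+2\tau\log16.$$
Since $\tau\ge60C_0$, it follows that $G\le(x+L)/5+8$. Consequently

$$
|I|\ge w_1e^{(4L-x)/5-8},\qquad\|v\|^2\le40C_0(x+L), \tag{7.16}
$$

and

$$
w_1(g(I)-s)^2\le\frac{w_1\|v\|^2}{|I|}\le40e^8C_0(x+L)e^{(x-4L)/5}. \tag{7.17}
$$

With (7.15), these prove the upper bound in (b) and the second assertion in (c).

If $g(I)\le a_1$, the trimmed height is also at most $a_1$. If $g(I)>a_1$, the left side of (7.17) is at least one, by (7.15). This forces $L\le C'x$, where $C'$ depends only on $C_0$. We now define $B=40C_0(1+C')$. By (7.16), $\|v\|^2\le Bx\le B\hat\sigma^2x$. Trimming therefore lowers the maximum at least to $s$, and $s<a_1$. This proves the first inequality in (a).

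*Position and underestimation.* Assume $\mathcal E(t,w,x)$. Put $c=\hat f^{[x]}(I)>c_j$, and now take
$$s=\min\{s_0,\max(c,b)\}.$$
With the corresponding $J$, $V$ and $v$, write
$$H=J\cup V\cup W,\qquad D=|H|,\qquad L=\log(D/w).$$
If $s<s_0$, then $s\ge c$ and $\|v\|^2\le B\hat\sigma^2x\le\tau x$. If $s=s_0$, use (7.14) and (7.1). In both cases,

$$
\|v\|^2\le\tau\{x+\log(D/|I|)+L\}. \tag{7.18}
$$

We first show that

$$
\|\phi_s\|^2\le32\tau(x+L). \tag{7.19}
$$

We may assume $s<a_w$, so that $W\subset V$. In Lemma 3 take $r=\lfloor w/8\rfloor$ and $\phi=\phi_s1_{J'}$. Every nonempty set $\{\phi_s>z\}$, $z\ge0$, contains $W$. It loses at most $4r\le w/2$ points on restriction to $J'$. Integration over $z$ gives $\|\phi\|^2\ge\|\phi_s\|^2/2$.

The top is $T=W\cap J'$, and $|T|\ge w-4r\ge\max\{w/2,r+1\}$. If $I$ contains an endpoint of the sample, the peak is a boundary peak, and that endpoint belongs to $T$. Lemma 3 therefore applies. As $\Lambda\le x+2L+\log8$, inequalities (7.7) and (7.18) yield
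$$
\tfrac14\|\phi_s\|^2\le\tau(x+2L+\log2)+6C_0(x+2L+\log8)+2\tau(L+\log16)\le8\tau(x+L).
$$
This proves (7.19).

Next we bound $L$. Put $m=\lceil D/8\rceil$. If $m\le w$, then $L\le\log8$. Otherwise minimality in (3.1) and (7.12) give

$$
A(L-\log8)\le A\log(m/w)\le2\|\phi_{a_m}\|^2+2\pi A. \tag{7.20}
$$

If $a_m\ge s$, then $\|\phi_{a_m}\|\le\|\phi_s\|$.

Suppose instead that $a_m<s$. The nested sets $V$ and $W$ each have at most $m-1$ points. Hence $|J|>7D/8>7(m-1)$. Since $J$ is a union of blocks, $s\le\bar g_J=\bar Y_J$. The vector $\phi_{a_m}$ has at most $m-1$ nonzero entries. Thus (7.11) and (7.1) imply
$$
|J|(s-a_m)\le\sqrt{m-1}\,\|\phi_{a_m}\|+\sqrt{2\pi Aw}+\sqrt{C_0|J|(x+1+L)}.
$$
It follows that
$$
\begin{aligned}
\|\phi_{a_m}\|&\le\|\phi_s\|+\sqrt{m-1}\,(s-a_m)\\
&\le\|\phi_s\|+\tfrac17\|\phi_{a_m}\|+\tfrac17\sqrt{2\pi A}+\sqrt{C_0(x+1+L)/7}.
\end{aligned}
$$

Combining this with (7.19) and (7.20), we obtain in every case
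$$AL\le C_1(A+\tau_0x+\tau_0L),$$
where $C_1\ge1$ is a numerical constant independent of $A$ and $\kappa$. We define $A=8C_1\tau_0$. Then $L\le(8C_1+x)/7$. Since $I\cup W\subset H$, the first assertion of (c) follows.

By (7.19) and (7.12), we now have $\Gamma(s)\le\Gamma(a_w)+C_2x$. Here $C_2\ge1$ is absolute and independent of $\kappa$. Fix $\kappa\ge8\sqrt{\tau_0}$ with $\kappa^2>A+3C_2$. Then (7.9) shows that $s>b$, and hence $c\ge s$. By (3.2) and (7.13),
$$g(I)\ge c\ge s\ge a_1-u(C_2x)\ge a_1-\sqrt{C_2}\,u(x).$$
This proves the remaining inequalities. Besides $\mathcal G$, we used two events from Lemma 1. $\square$

*Proof of the Corollary.* On $\mathcal G$, the $k+2$ blocks given by Theorem 2 are distinct. Theorem 1(d) then gives $k(\hat f)=k$. On this event, $x$ equals the deterministic number $\log\{2(k+2)/\alpha\}$, which lies in $[1,3\log n]$. A union bound completes the proof. $\square$

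### 7.5. Proof of Theorem 3

Put $\psi_z=(f^z-a_w)_+1_\Omega$. For $z,z'\in W$, let $m=\lfloor|z-z'|/2\rfloor+1$. Within $\Omega$, the set $\{f^z>a_m\}$ is either empty or an interval of at most $m-1$ points containing $z$. It is therefore disjoint from the corresponding set for $z'$.

Write $\psi_z=\xi_z+\eta_z$, where $\eta_z=(f^z-a_m)_+1_\Omega$. Then $\langle\eta_z,\eta_{z'}\rangle=0$ and $0\le\xi_z\le a_m-a_w$. Rearrangement preserves sums and norms, so (7.10) gives
$$
\langle\psi_z,\psi_{z'}\rangle\le\|\xi_z\|^2+2(a_m-a_w)\sum_i\eta_{z,i}=\Gamma(a_w)-\Gamma(a_m)\le A\log\frac{2w}{|z-z'|+1}.
$$
Consequently, for $d>0$,

$$
\frac1{w^2}\sum_{|z-z'|+1\le d}\exp\left(\frac{\langle\psi_z,\psi_{z'}\rangle}{5A}\right)\le\frac2w\int_0^d\left(\frac{2w}{y}\right)^{1/5}dy=5\left(\frac d{2w}\right)^{4/5}. \tag{7.21}
$$

*Proof of (a).* Put $s=a_1-u(x)$. By (7.9), $b<s<a_w$. We have $f^z-f^0=\phi_s+\psi_z$, and $\phi_s$ is constant on $W$. Thus (3.2) gives
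$$\langle f^z-f^0,f^{z'}-f^0\rangle=x+\langle\psi_z,\psi_{z'}\rangle.$$

Let $\mathbf P_0$ be the distribution under $f^0$, and let $\bar{\mathbf P}$ be the uniform mixture of those under the $f^z$. By (7.21) with $d=w$, their likelihood ratio has second moment at most $3e^x$ under $\mathbf P_0$. Every event $R$ therefore satisfies $\bar{\mathbf P}(R)^2\le3e^x\mathbf P_0(R)$. Hence either $\bar{\mathbf P}(R)\le1/2$ or $\mathbf P_0(R)\ge e^{-x}/12$. With equal prior probabilities, any test between the two distributions errs with probability at least $e^{-x}/24$.

Use this prior independently in the $N$ windows. The posterior factorizes, so the probability of deciding all $N$ tests correctly is at most $(1-e^{-x}/24)^N$. Height estimates with errors less than $u_j(x)/2$ would decide them all correctly. This proves (a).

*Proof of (b).* Let $\mathcal L_z$ be the likelihood ratio of $f^z$ with respect to $f$ truncated at $a_w$ on $\Omega$. Let $Z$ be the random set of $z\in W$ for which $|\operatorname{hull}(\hat I\cup\{z\})|\le w/50$. Any two of its elements satisfy $|z-z'|+1\le w/25$. Taking expectations under the truncated vector, we obtain from (7.21)
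$$
\frac1w\sum_z\mathbf P_z(z\in Z)\le\left\{\mathbf E\Big(\frac1w\sum_{z\in Z}\mathcal L_z\Big)^2\right\}^{1/2}\le(5\cdot50^{-4/5})^{1/2}<\frac12.\qquad\square
$$

It remains to verify the remark following the theorem. Put $W_x=\{i\in\Omega:f_i\ge s\}$. Adding $u(x)1_{W_x}$ preserves all differences used above. Each shifted modification is at least $f$ and satisfies (P1)–(P3).

For a shifted rearrangement, (3.1) is unchanged when $m\le|W_x|$ and is increased otherwise. Its width and its depth at $x$ are therefore unchanged. The shifted truncation equals $a_1$ on $W_x$. For $m>|W_x|$, its criterion is at least
$$\Gamma(a_m)-A\log m\ge-A\log w\ge-A\log|W_x|.$$
Its width is thus $|W_x|$, and its depth is at most $\sqrt{x/|W_x|}$. This is at most $u(x)$, because $x\le\Gamma(s)\le|W_x|u(x)^2$.

### 7.6. Proof of Theorem 4

Constants may now depend on $f$. Choose disjoint fixed neighborhoods of the $t_j$. Continuity and strict monotonicity give (P1)–(P3) for large $n$.

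Consider a maximum, and write $\beta=\beta_j$ and $h=h_j$. By (T), $f(t_j)-a_m$ is at most a constant times $(m/n)^\beta$. For $m\ge2$, it is also at least a constant times this quantity. For large $m$, a fixed proportion of the first $m$ values therefore exceed $a_m$ by a multiple of $(m/n)^\beta$. Hence
$$\Gamma(a_m)\asymp m(m/n)^{2\beta}=\{m/(nh)\}^{2\beta+1}$$
for all $m$ above a fixed bound. Comparison with $m=\lceil nh\rceil$ in (3.1) gives $w\asymp nh$ and $\Gamma(a_w)=O(1)$.

Similarly, $\Gamma(a_1-d)\asymp nd^{2+1/\beta}$ when $d$ is small and $n^\beta d$ is large. This gives the order of $u(x)$. Part (a) follows as in the Corollary, and (b) follows from Theorem 2(c).

For (c) and (d), fix $x$ and assume all the events used in Theorem 2 at all extremes. Their intersection has probability at least $1-n^{-2}-2(k+2)e^{-x}$. There is an $M=M(x)$ such that each $I_j$ lies within $Mnh_j$ of $nt_j$, and
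$$|g(I_j)-f(t_j)|\le Mh_j^{\beta_j}.$$
This gives the required order on $I_j$. By symmetry it remains to consider $i>\max I_j$, where $t_j$ is a maximum and is the extreme nearest to $i/n$. Let $[l,q]$ be the block containing $i$, and put $r=r_n(i/n)$.

Suppose first that $r\le R$ for a fixed $R$. By monotonicity and (7.4),
$$\bar Y_{[l,\,i+\lceil nh\rceil]}\le g_i\le g(I_j).$$
The averaging interval has at least $nh$ points and lies within $O(nh)$ of $nt_j$. Thus (T) and (7.1) give $|g_i-f_i|=O(h^\beta)$, with a constant depending on $x$ and $R$.

Now suppose that $r\ge R$, where $R=R(x)\ge e^x$ is sufficiently large. Put
$$m=\left\lceil nh\,r^{-2(\beta-1)/3}(\log r)^{1/3}\right\rceil.$$
The expression being rounded tends to infinity uniformly. Also $m\le(i-nt_j)/2$ for large $R$, so $[i-m,i+m]$ lies strictly between $I_j$ and $I_{j+1}$.

On $[l,i+m]$ we have $f\ge f_{i+m}$. To the right of $nt_j$, this follows from monotonicity. Any points to its left lie within $Mnh$ of it, and the inequality holds for them once $R$ is large. Similarly, $f\le f_{i-m}$ on $[i-m,q]$ for large $n$, since $q\le nt_{j+1}+o(n)$.

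Let $S$ be either of these two intervals, and put $y=|S|/m\ge1$. The hull $H$ of $S\cup W$ satisfies
$$|H|/w\le Cyr,\qquad|H|/|S|\le Cr^{(2\beta+1)/3}.$$
By (7.1),
$$\bar\varepsilon_S^{\,2}\le\frac{C(x+\log r+\log y)}{ym}\le\frac{C\log r}{m}.$$
It now follows from (7.4) and (T) that
$$|g_i-f_i|\le C(rh)^{\beta-1}\frac mn+C\sqrt{\frac{\log r}{m}}\le C_f\rho_n(i/n).$$
The constant $C_f$ does not depend on $x$. As $x$ is arbitrary, this proves (d). Together with the bound for $r\le R$, it proves (c). $\square$

### 7.7. Proof of Theorem 5

Write $h=h_j$ and $\beta=\beta_j$. For a small constant $\eta>0$, put
$$d=\eta hz^{-2(\beta-1)/3}\{\log(2+z)\}^{1/3}.$$
One side of the region $zh\le|t-t_j|\le2zh$ contains $N=\lfloor zh/d\rfloor$ disjoint open intervals of length $d$. For small $\eta$ we have $N\ge(2+z)^{1/3}$. Moreover, $nd\to\infty$ uniformly.

On each interval place a scaled copy of a fixed smooth bump, with derivative at most $|f'|/2$ in absolute value and height of order $(zh)^{\beta-1}d$. Adding any one of these bumps to $f$ gives a member of $\mathcal N$. At some design point, the bump is at least a fixed multiple of $\eta\rho_n$. Its sum of squares is at most
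$$Cnd^3(zh)^{2\beta-2}=C\eta^3\log(2+z)\le\log N$$
if $\eta$ is small enough.

The supports are disjoint. The chi-squared divergence of the uniform mixture from the distribution under $f$ is therefore at most $(N-1)/N$. Their total variation distance is at most $1/2$. Every test between them consequently has an error probability at least $1/4$, under $f$ or under one of the alternatives. An estimator with relative error less than a sufficiently small $c$ throughout the region would decide this test correctly. $\square$

## Appendix: The algorithm

By Theorem 1(a), it suffices to minimize over partitions whose adjacent blocks have different means. Let $\mu(a,b)$ and $R(a,b)$ be the mean and residual sum of squares on $(a,b]$. Both can be obtained in constant time from cumulative sums. Write $p(m)=\tau_0\hat\sigma^2\log(n^2/m)$.

Let $F(a,b,e)$ be the least cost of the blocks up to $a$, given that the next block is $(a,b]$ and the jump at $a$ has sign $e$. Start with $F(0,b,0)=0$, and give infinite cost to impossible states. For $e'\in\{-1,1\}$,
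$$
F(b,c,e')=\min\big\{F(a,b,e)+R(a,b)+p(b-a)1_{\{e\ne e'\}}\big\},
$$
where the minimum is over $e$ and over $a<b$ with $\operatorname{sign}\{\mu(b,c)-\mu(a,b)\}=e'$. The minimum of (2.1) is
$$\min_{a,e}\{F(a,n,e)+R(a,n)+p(n-a)\}.$$

For each $b$, sort the means $\mu(a,b)$ and calculate running minima of the relevant costs in both directions. Each $F(b,c,e')$ then requires one binary search. The total is $O(n^2\log n)$ arithmetic operations, and backtracking gives $\hat f$.
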